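\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcounter{algo}
\newcommand{\algobox}[3]{\begin{center}\refstepcounter{algo}\label{#1}%
\fbox{\parbox{6.1in}{#3}}\\*[4pt]Algorithm \thealgo: #2\end{center}}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\vec x}
\newcommand{\xb}{\bar{\vec x}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
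\newcommand{\cor}{\mathrm{cor}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Label-Oblivious Testable Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the tester in a tester-learner for Gaussian halfspaces needs to see the labels. The known polynomial-time algorithms use the labels to choose their tests, while the known testers that ignore them take time $d^{\widetilde O(1/\eps^2)}$. We show that a single moment test on unlabeled data suffices for error $O(\opt^{1-c})+\eps$ in polynomial time, and for error $(1+\mu)\opt+\eps$ in quasi-polynomial time, for all constants $c,\mu>0$. We also prove a Statistical Query lower bound: if the tester ignores the labels, then neither $O(\opt)+\eps$ nor even $\opt^{1-o(1)}+\eps$ can be achieved with polynomial complexity. Our algorithms rest on a form of localization that needs no anti-concentration, and whose requirements can be certified for all localized distributions at once.
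\end{abstract}

\section{Introduction}

A halfspace labels a point $\x\in\R^d$ by the sign of an affine function of $\x$, and it is homogeneous if that function is linear. In agnostic learning, we receive samples from an arbitrary distribution $D$ on $\R^d\times\{\pm1\}$ and compete with $\opt$, the least 0-1 error of a halfspace under $D$. With no assumption on the marginal $D_\x$, polynomial time gives error $O(d)\,\opt+\eps$~\cite{KL93}, and constant factors are out of reach under standard hardness assumptions~\cite{Dan16,DKMR22,Tie23}. A Gaussian marginal makes the problem much easier. Error $\opt+\eps$ is then attainable in time $d^{\poly(1/\eps)}$~\cite{KKMS08}, and error $O(\opt)+\eps$ in time $\poly(d/\eps)$~\cite{ABL17,DKS18}.

Gaussianity cannot be verified from a sample of reasonable size. Testable learning~\cite{RV23} therefore asks for a test that the Gaussian passes and that is strong enough to justify the learner's output. Since the assumption concerns only $D_\x$, it is natural to ask that the test look only at $D_\x$.

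\begin{definition}[Label-Oblivious Tester-Learner, cf.~\cite{RV23}]\label{def:model}
A label-oblivious tester-learner with error $E=E(\opt,\eps)$ consists of a tester, which has access only to $D_\x$ and accepts or rejects, and a learner, which has access to $D$ and outputs a hypothesis $h$. We require the following.
\begin{itemize}
\item (Completeness) If $D_\x=\normal(\vec 0,\vec I)$, the tester accepts with probability at least $9/10$.
\item (Soundness) For every $D$, the event that the tester accepts and $\Pr_D[h(\x)\ne y]>E$ has probability at most $1/10$.
\end{itemize}
\end{definition}

Such a test can be run once, before any labels are collected, and it then covers every labeling of the same population. The first testers~\cite{RV23,GKK23} were of this kind. They match $\widetilde O(1/\eps^2)$ moments and give error $\opt+\eps$ in time $d^{\widetilde O(1/\eps^2)}$.

Polynomial time was reached by giving this property up. Diakonikolas, Kane, Kontonis, Liu, and Zarifis~\cite{DKKLZ23} obtained error $O(\opt)+\eps$ for homogeneous halfspaces by testing the data near the boundary of the current hypothesis, which is computed from the labels. The tests of~\cite{GKSV23a,GKSV23b}, and those of~\cite{DKLZ24} for general halfspaces, depend on the labels as well. In~\cite{DKKLZ23} this dependence is described in passing as ``seemingly necessary''. To our knowledge, no lower bound supports that impression, and no label-oblivious algorithm with dimension-independent error avoids an exponential dependence on $1/\eps$. This leaves the following question:
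\begin{center}
{\em Does efficient testable learning require the tester to see the labels?\\
If so, what can be certified without them?}
\end{center}
We show that the labels are needed for a constant-factor approximation in polynomial time, and that they are not needed once either the error or the running time is slightly relaxed.

\paragraph{Main Results}
Our two algorithms compete with general halfspaces. They share one tester, which checks the moments of degree at most $2k$.

\begin{theorem}[Polynomial-Time Learning]\label{thm:poly}
For every integer $k\ge2$ and $\eps\in(0,1/10)$, there is a label-oblivious tester-learner that runs in time $(dk)^{O(k)}\poly(1/\eps)$, outputs a halfspace, and has error
\[
O\big(k^8(\opt+\eps)^{-16/k}\big)\cdot\opt+\eps .
\]
In particular, for every constant $c\in(0,1)$, error $O(\opt^{1-c})+\eps$ is achievable in time $d^{O(1/c)}\poly(1/\eps)$.
\end{theorem}

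\begin{theorem}[Quasi-Polynomial Approximation Scheme]\label{thm:qptas}
For every $\mu\in(0,1)$ there is a constant $C$ such that, for every integer $k\ge C$ and $\eps\in(0,1/10)$, there is a label-oblivious tester-learner with error $(1+\mu)\opt+\eps$ and running time
\[
(dk)^{O(k)}\,\poly(1/\eps)\,\exp\big((k\eps^{-1/k})^{C}\big).
\]
For fixed $\mu$ and $k=\Theta(\log(1/\eps))$, this is $d^{O(\log(1/\eps))}\,2^{\polylog(1/\eps)}$.
\end{theorem}

Our lower bound applies to testers in the Statistical Query (SQ) model, which includes moment matching and our own tester. It holds already for homogeneous halfspaces.

\begin{theorem}[Labels Are Necessary]\label{thm:lower}
Consider a label-oblivious tester-learner for homogeneous halfspaces with error $\alpha\cdot\opt+\eps$, where $\alpha\ge2$, whose tester is an SQ algorithm.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the learner is also an SQ algorithm, that $\eps=1/d$, and that $L=\log d/\log\alpha$ exceeds an absolute constant. Then the tester or the learner has SQ complexity $d^{\Omega(L^{1/3}/\log L)}$.
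\item Suppose that $\alpha$ is constant, the tester has SQ complexity $\poly(d/\eps)$, and the learner is any $\poly(d/\eps)$-time algorithm. Then halfspaces can be learned to error $\alpha\cdot\opt+\eps$ in polynomial time under \emph{every} distribution.
\end{enumerate}
\end{theorem}

The conclusion of (ii) is false if Learning with Errors is subexponentially hard~\cite{DKMR22}. The tests of~\cite{DKKLZ23} also amount to estimating expectations, so it is their access to the labels that lets them escape the lower bound.

Part (i) shows that both relaxations above are needed. For constant $\alpha$ it gives a quasi-polynomial lower bound. It also rules out error $\opt^{1-o(1)}+\eps$ with polynomial complexity, since that error implies a ratio $\alpha=d^{o(1)}$ when $\eps=\Theta(1/d)$. More generally, for $\eps=1/d$ and every $\alpha$ covered by (i), our upper and lower bounds both have the form $d^{L^{\Theta(1)}}$. The upper bound is $d^{O(L)}$ by Theorem~\ref{thm:poly} when $\alpha\ge\polylog(d)$, and it follows from Theorem~\ref{thm:qptas} otherwise. We do not determine the exact power of $L$. We also note that our learners work directly with samples, and that the learner of Theorem~\ref{thm:qptas} is improper.

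\paragraph{Related Work}
Dughmi and Pour~\cite{DP26} study learning guarantees that are certified from unlabeled data, and point to the use of labels as a difference between their framework and testable learning. Without the testing requirement,~\cite{DIKM26} gives agnostic learners with quasi-polynomial dependence on $1/\eps$ for marginals that are smooth with respect to the Gaussian, and~\cite{Cube26} obtains error $\widetilde O(\opt)+\eps$ under the uniform distribution on the cube. A moment test cannot certify either assumption. Indeed, a marginal that passes our test may put mass about $k^{-1/2}$ on a hyperplane, which is why the analysis of~\cite{RV23,GKK23} needs about $1/\eps^2$ moments.

\subsection{Overview of Techniques}

We start from the main idea of~\cite{DKKLZ23}. A constant number of moments supports a proper learner of constant accuracy. Running that learner repeatedly on localized, that is, reweighted, versions of the data turns constant accuracy into a multiplicative guarantee. The labels enter the tests because each localized distribution is tested when it is encountered.

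\paragraph{One Test for All Localizations}
We cannot certify that all reweightings of the data look Gaussian, as this is false even for Gaussian data. We certify a one-sided property instead. Call a distribution \emph{tame} if the second moment of every constant-degree polynomial is at most $K$ times its Gaussian value. By hypercontractivity, a test of degree $2k$ shows that \emph{every} reweighting of mass at least $\eps$ is tame, with $K=(k\eps^{-1/k})^{O(1)}$. The remaining task behaves like distribution-free learning in dimension $\poly(K)$: we obtain ratio $\poly(K)$ in polynomial time, and ratio $1+\mu$ at a cost of $\exp(\poly(K))$.

\paragraph{Localization without Anti-Concentration}
Our weak learner maintains a subspace $W$ that approaches the target vector $\vec v$. As in the wedge bound of~\cite{DKKLZ23}, we cut the space near the current boundary into slabs and look at moments within each slab. Where their algorithm would reject, ours makes progress: a non-Gaussian moment reveals directions that bring $W$ closer to $\vec v$. Growing a subspace from conditional moments follows~\cite{DIKZ25}, and averaging out the remaining direction follows~\cite{DKKTZ21}.

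Under the Gaussian, localization ends because thin slabs have little mass. Our data may concentrate near the target's boundary at arbitrarily many scales. We handle this with a filter, in the spirit of~\cite{DV04,DKK16}, that uses only the directions of small variance and stops at a random time. It returns a subspace $V$ of dimension $O(K)$ such that an $\Omega(1/K)$ fraction of the points have margin $\Omega(\dist(\vec v,V))$. This lets localization jump to the next scale that carries noticeable mass. Combined with linear programming duality, the same filter lets us sample a mislabeled point with probability $1/\poly(K)$, which gives Theorem~\ref{thm:poly}.

\paragraph{Hiding a Hard Instance in a Slab}
For the lower bound, we place an arbitrary $n$-dimensional learning problem inside a hidden hyperplane, and surround the hyperplane by an empty slab. The labels outside the slab reveal the hyperplane, but say nothing about the problem inside it. Using $k$-wise independence, we give that problem mass $(n+k)^{-O(k)}$ while matching $k$ Gaussian moments. An SQ tester without labels must then accept, and the learner is left to solve the embedded problem.

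\subsection{Preliminaries}

We write $\xb=(\x,1)$ and $h_{\vec v}(\x)=\sign(\vec v\cdot\xb)$ for $\vec v\in\R^{d+1}$, with $\sign(0)=1$. For a distribution $Q$ on labeled examples, $\err_Q$ is the 0-1 error and $\opt_Q$ is its infimum over halfspaces. We identify a sample with its empirical distribution. We write $\normal$ for the standard Gaussian and $\Phi$ for its one-dimensional distribution function. We use real arithmetic, and count eigendecompositions and linear programs as polynomial-time operations.

An SQ algorithm~\cite{Kea98} of \emph{complexity} $T$ asks for the expectations of at most $T$ functions with values in $[-1,1]$, and receives answers with error at most $1/T$. Its guarantees must hold for all valid answers.

\paragraph{Hermite Polynomials}
We use the following standard facts~\cite{Sze75,OD14}. The orthonormal Hermite polynomials $\psi_j$ satisfy $|\psi_j(t)|\le(1+|t|)^j$ and Cram\'er's inequality $\psi_j(t)^2\le2e^{t^2/2}$. For unit vectors $\vec u,\vec u'$, we have $\E_\normal[\psi_i(\vec u\cdot\x)\psi_j(\vec u'\cdot\x)]=\one\{i=j\}(\vec u\cdot\vec u')^j$. For a multi-index $J$, put $\psi_J(\x)=\prod_i\psi_{J_i}(\x_i)$. The Hermite tensor $\vec H_j(\x)$ is symmetric and satisfies $\langle\vec H_j(\x),\vec u^{\otimes j}\rangle=\psi_j(\vec u\cdot\x)$ for unit $\vec u$, and $\E_\normal\langle\vec H_j(\x),\vec A\rangle^2=\|\vec A\|_F^2$ for symmetric $\vec A$. Hypercontractivity states that $(\E_\normal[p^{2q}])^{1/q}\le(2q-1)^m\E_\normal[p^2]$ for polynomials $p$ of degree at most $m$ and integers $q\ge1$.

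\begin{definition}[Tame Distribution]
A distribution $Q$ on $\R^d\times\{\pm1\}$ is $(K,m)$-tame if $\E_Q[p(\x)^2]\le K\,\E_\normal[p(\x)^2]$ for every polynomial $p$ of degree at most $m$.
\end{definition}

Conditions of this form were used for learning under distribution shift in~\cite{GSSV24}. Conditioning a $(K,m)$-tame distribution on an event of probability $\rho$ gives a $(K/\rho,m)$-tame distribution.

\section{Weak Proper Agnostic Learning of Tame Distributions}\label{sec:weak}

This section shows that tameness alone allows proper learning to constant accuracy. Write $\cor(\vec v)=\E_Q[y\,h_{\vec v}(\x)]$.

\begin{proposition}[Weak Proper Learner]\label{prop:weak}
For every constant $\mu\in(0,1)$ there are an integer $m\ge2$ and an algorithm with the following guarantee. Given $K\ge2$, $\tau\in(0,1/2)$, and a $(K,m)$-tame distribution $Q$ supported on $N$ points, it runs in time $\poly(N,d^m)\exp(\poly(K))\log(1/\tau)$. With probability at least $1-\tau$, it returns $\vec u$ with $\cor(\vec u)\ge\max_{\vec v}\cor(\vec v)-\mu$.
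\end{proposition}

The degree $m$ does not depend on $K$. This is essential, because the value of $K$ that we can certify grows with $m$.

\subsection{Finding the Thin Directions}

Under a tame distribution, $\vec v\cdot\xb$ may be tiny on almost all points. The next lemma finds a small subspace that accounts for this.

\begin{lemma}[Thin Subspace]\label{lem:thin}
Let $Q$ be $(K,2)$-tame and supported on $N$ points, and let $\nu=1/(4000K)$. Algorithm~\ref{alg:thin} runs in time $\poly(N,d)$ and returns a subspace $V\subseteq\R^{d+1}$ of dimension at most $32K$. For each fixed $\vec v\in\R^{d+1}$, with probability at least $1/2$,
\begin{equation}\label{eq:thin}
\Pr_Q\big[\,|\vec v\cdot\xb|\ge\dist(\vec v,V)/4\,\big]\ge\nu .
\end{equation}
\end{lemma}

\algobox{alg:thin}{Thin-Subspace}{
{\bf Input:} A finitely supported distribution $Q$.\quad{\bf Output:} A subspace $V$.
\begin{enumerate}[itemsep=0pt]
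\item Set $w\equiv1$ on the support of $Q$, and draw $U$ uniformly from $(0,1/2)$.
\item Compute the eigenvalues $\sigma_i$ and orthonormal eigenvectors $\vec u_i$ of $\vec\Sigma=\E_Q[w\,\xb\xb^\top]$. Set
\[
V=\mathrm{span}\{\vec u_i:\sigma_i<1/4\},\qquad s(\x)=\textstyle\sum_{i:\,0<\sigma_i<1/4}(\vec u_i\cdot\xb)^2/\sigma_i .
\]
\item Let $s_{\max}$ be the maximum of $s$ on the support of $w$. If $s_{\max}=0$, return $V$.
\item Replace $w$ by $w\,(1-s/s_{\max})$. If $\E_Q[1-w]\ge U$, return $V$. Otherwise go to Step 2.
\end{enumerate}}

\begin{proof}
Each update removes a point from the support of $w$, so there are at most $N$ iterations. The sequence of iterations is deterministic, and $U$ only decides where it stops. We consider all iterations that are reached for some value of $U$. Each of them starts with $\E_Q[w]\ge1/2$.

Let $\vec P$ be the projector onto $V$, let $r=\dim V$, and put $p(\x)=\|\vec P\xb\|_2^2-r$. Under the Gaussian, $p$ has mean zero and variance at most $2\|\vec P\|_F^2=2r$. On the other hand, $\E_Q[wp]\le r/4-r/2$. Hence $r^2/16\le\E_Q[p^2]\le2rK$, which gives $r\le32K$. It follows that $\E_Q[ws]\le32K$.

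Fix $\vec v$ and call an iteration \emph{bad} if its subspace violates~\eqref{eq:thin}. Consider a bad iteration. Write $\vec v=\vec a+\vec b$ with $\vec a\in V$ and $\vec b\perp V$. Then $\beta=\|\vec b\|_2$ is positive, and $B=\{|\vec v\cdot\xb|\ge\beta/4\}$ has mass less than $\nu$. Since $V$ is spanned by eigenvectors,
\[
A:=\vec v^\top\vec\Sigma\vec v=\vec a^\top\vec\Sigma\vec a+\vec b^\top\vec\Sigma\vec b\ge\beta^2/4 .
\]
The points outside $B$ contribute at most $\beta^2/16\le A/4$ to $A$, so $\E_Q[w(\vec v\cdot\xb)^2\one_B]\ge3A/4$. By Cauchy--Schwarz and tameness,
\[
\E_Q[(\vec b\cdot\xb)^2\one_B]\le\sqrt{3K\nu}\,\beta^2\le\beta^2/32\le A/8 .
\]
As $(\vec a\cdot\xb)^2\ge(\vec v\cdot\xb)^2/2-(\vec b\cdot\xb)^2$, we get $\E_Q[w(\vec a\cdot\xb)^2\one_B]\ge A/4$. On the support of $w$, the vector $\xb$ is orthogonal to the kernel of $\vec\Sigma$, and so $(\vec a\cdot\xb)^2\le(\vec a^\top\vec\Sigma\vec a)\,s(\x)\le A\,s(\x)$. Therefore
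\[
\E_Q[ws\one_B]\ge1/4\ge\E_Q[ws]/(128K).
\]
Thus a bad iteration does not return in Step 3, and at least a $1/(128K)$ fraction of the weight it removes lies in $B$.

The sets $B$ of the bad iterations are nested, so their union has mass less than $\nu$. The bad iterations therefore remove weight at most $128K\nu$ in total. The probability that $U$ stops the algorithm in one of them is at most $256K\nu<1/2$.
\end{proof}

\subsection{Localization: Proof of Proposition~\ref{prop:weak}}

We use the method of moments in the following form. It holds because convergence of all moments to those of a Gaussian implies uniform convergence of the distribution functions.

\begin{fact}\label{fact:moments}
For every $\delta>0$ there are $m\ge2$ and $\kappa\in(0,1)$ such that the following holds. If a real random variable $z$ has $|\E\psi_j(z)|\le\kappa$ for $1\le j\le m$, then $|\Pr[z\ge-t]-\Phi(t)|\le\delta$ for all $t$.
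\end{fact}

Take $\delta=\mu/24$ and the corresponding $m$ and $\kappa$. Let $\nu'=\mu/(64000K)$, which is the value of $\nu$ in Lemma~\ref{lem:thin} for a $(16K/\mu,2)$-tame distribution. Let $\xi=\mu\nu'/64$, and let $R$ be the least multiple of $\delta$ with $R\ge\sqrt{K/\xi}$. Finally, set
\[
M=4R/\delta,\qquad \lambda=\kappa\mu/(32M),\qquad\zeta=\min\{\xi,\lambda^2/K\}.
\]
All these quantities and their inverses are at most $\poly(K)$.

The algorithm guesses halfspaces in a subspace $W$ as follows. The procedure $\textsc{Guess}(W)$ draws $N_0=O((\dim W/\zeta)\log(1/\zeta))$ points from $Q$ and gives them uniformly random signs. It then uses a linear program to find $\vec u\in W$ such that $h_{\vec u}$ agrees with these signs, and returns $\vec 0$ if there is none. Fix $\vec u^*\in W$. By the realizable VC bound~\cite{BEHW89}, with probability at least $2^{-N_0-1}$ the output satisfies $\Pr_Q[h_{\vec u}\ne h_{\vec u^*}]\le\zeta/2$. To \emph{guess a slab}, we make two calls, obtain $\vec u$ and $\vec u'$, and take the set $\{h_{\vec u}=1,\ h_{\vec u'}=-1\}$.

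\algobox{alg:weak}{One Run of the Weak Proper Learner}{
{\bf Input:} A finitely supported $(K,m)$-tame distribution $Q$.\quad{\bf Output:} A vector $\vec u\in\R^{d+1}$.
\begin{enumerate}[itemsep=0pt]
\item Let $W$ be the span of the last coordinate vector $\vec e_{d+1}$.
\item Repeat the following phase $\lceil1/\xi\rceil$ times.
\begin{enumerate}[itemsep=0pt]
\item \emph{(Jump)} Guess a slab $Z$. If $Q(Z)\ge\mu/16$, run Algorithm~\ref{alg:thin} on $Q$ conditioned on $Z$, and add its output to $W$.
\item \emph{(Refine)} Do the following $\lceil(4K/\lambda^2)\ln(8R)\rceil$ times. Guess a slab $Z$, and choose $y_0\in\{\pm1\}$ and $j\in\{1,\dots,m\}$ at random. View $\vec T=\E_Q[\one\{\x\in Z,y=y_0\}\vec H_j(\x)]$ as a $d\times d^{j-1}$ matrix. Add to $W$ its left singular vectors with singular value at least $\lambda/2$, padded with a zero.
\end{enumerate}
\item Return $\textsc{Guess}(W)$.
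\end{enumerate}}

Fix $\vec v$ maximizing $\cor$. Call $W$ \emph{sufficient} if some $\vec u\in W$ has $\cor(\vec u)\ge\cor(\vec v)-\mu/2$. Suppose that $W$ contains $\vec e_{d+1}$ and is not sufficient. Write $\vec v=\vec a+\beta\vec b$, where $\vec a\in W$, the vector $\vec b$ is a unit vector orthogonal to $W$, and $\beta=\dist(\vec v,W)>0$. The last coordinate of $\vec b$ is zero, so we also view $\vec b$ as a vector in $\R^d$. Put
\[
\theta=\vec a\cdot\xb/\beta,\qquad z=\vec b\cdot\x,\qquad\text{so that}\qquad h_{\vec v}(\x)=\sign(\theta+z).
\]
By tameness, $\Pr_Q[|z|\ge R]\le K/R^2\le\xi$. Split the slab $Z^*=\{-R\le\theta<R\}$ into the $M$ \emph{cells} $\{i\delta\le\theta<(i+1)\delta,\ y=y_0\}$.

\begin{lemma}[A Non-Gaussian Cell]\label{lem:cell}
If $W$ is not sufficient, then $Q(Z^*)\ge\mu/8$, and there are a cell $C$ and $1\le j\le m$ with $|\E_Q[\one_C\,\psi_j(z)]|\ge2\lambda$.
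\end{lemma}
\begin{proof}
The function $F=2\Phi(\theta)-1$ is the average of the halfspaces defined by $\vec a+\beta g\,\vec e_{d+1}\in W$, over $g\sim\normal(0,1)$. Hence $\E_Q[y(h_{\vec v}-F)]>\mu/2$. Outside $Z^*$, either $|z|\ge R$ or $|h_{\vec v}-F|\le2\Phi(-R)\le1/R^2$. These points contribute at most $3\xi\le\mu/4$, so
\begin{equation}\label{eq:slab}
\E_Q[y(h_{\vec v}-F)\one_{Z^*}]>\mu/4 .
\end{equation}
This gives $Q(Z^*)\ge\mu/8$.

Suppose that the second claim fails. The cells of mass less than $\mu/(16M)$ contribute at most $\mu/8$ to~\eqref{eq:slab}. In any other cell $C$ we have $|\E_Q[\psi_j(z)\mid C]|\le\kappa$ for $1\le j\le m$, so Fact~\ref{fact:moments} applies. If $C$ has index $i$, then on $C$ we have
\[
\one\{z\ge-i\delta\}\le\one\{h_{\vec v}=1\}\le\one\{z\ge-(i+1)\delta\},\qquad \Phi(i\delta)\le\Phi(\theta)\le\Phi((i+1)\delta).
\]
Since $\Phi$ is $\frac12$-Lipschitz, $|\E_Q[h_{\vec v}-F\mid C]|\le3\delta$. The label is constant on each cell, so these cells contribute at most $3\delta=\mu/8$ in total. This contradicts~\eqref{eq:slab}.
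\end{proof}

We measure progress by the function $\Psi(t)=\Pr_Q[|\vec v\cdot\xb|<t]$.

\begin{lemma}[Progress of One Step]\label{lem:step}
Every step of Algorithm~\ref{alg:weak} increases $\dim W$ by at most $\poly(K)$. Suppose that $W$ is not sufficient before a step, and let $\beta$ and $\beta'$ be the values of $\dist(\vec v,W)$ before and after it. Then, with probability at least $\exp(-\poly(K))$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a jump step achieves $\Psi(\beta'/4)\le\Psi(2R\beta)-2\xi$;
\item a refinement step achieves $\beta'^2\le(1-\lambda^2/(2K))\,\beta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A jump runs Algorithm~\ref{alg:thin} only on a $(16K/\mu,2)$-tame distribution, so it adds $O(K/\mu)$ dimensions. In a refinement, tameness gives $\|\vec T\|_F^2\le\E_Q|\langle\vec H_j(\x),\vec T\rangle|\le\sqrt K\,\|\vec T\|_F$. Thus $\|\vec T\|_F^2\le K$, and at most $4K/\lambda^2$ vectors are added. There are $\poly(K)$ steps, so $\dim W\le\poly(K)$ throughout. Each set $\{\theta\ge t\}$ is the positive side of a halfspace defined by a vector in $W$. Hence any fixed slab $\{t\le\theta<t'\}$ is guessed up to mass $\zeta$ with probability at least $\exp(-\poly(K))$.

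(a) Suppose that $Z$ differs from $Z^*$ on mass at most $\zeta$. Then $Q(Z)\ge\mu/16$ by Lemma~\ref{lem:cell}. With probability at least $1/2$, the output $V$ satisfies~\eqref{eq:thin} for the conditional distribution. As $\beta'\le\dist(\vec v,V)$, the points of $Z$ with $|\vec v\cdot\xb|\ge\beta'/4$ then have mass at least $\mu\nu'/16=4\xi$. Except for mass $\zeta+\xi\le2\xi$, they lie in $Z^*$ and have $|z|<R$, and so they satisfy $|\vec v\cdot\xb|<2R\beta$. This proves (a).

(b) Suppose that the step picks the degree $j$ of Lemma~\ref{lem:cell}, and that $\{\x\in Z,y=y_0\}$ differs from the cell $C$ of that lemma on mass at most $\zeta$. By Cauchy--Schwarz and tameness,
\[
\|\vec T^\top\vec b\|_2\ge|\langle\vec T,\vec b^{\otimes j}\rangle|\ge2\lambda-\sqrt{\zeta K}\ge\lambda .
\]
Let $\vec P$ project onto the added vectors. Then $\lambda^2\le K\|\vec P\vec b\|_2^2+\lambda^2/4$, so $\|\vec P\vec b\|_2^2\ge\lambda^2/(2K)$. The new subspace contains $\vec a+\beta\vec P\vec b$, which proves (b).
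\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
With probability at least $\exp(-\poly(K))$, every step that starts from an insufficient subspace makes the progress described in Lemma~\ref{lem:step}. Assume this event, and suppose that $W$ never becomes sufficient. Consider a phase, and let $\beta,\beta',\beta''$ be the distances at its start, after its jump, and at its end. The refinements give $\beta''\le\beta'/(8R)$. Hence
\[
\Psi(2R\beta'')\le\Psi(\beta'/4)\le\Psi(2R\beta)-2\xi .
\]
This cannot happen in $\lceil1/\xi\rceil$ consecutive phases, because $0\le\Psi\le1$. So $W$ becomes sufficient, and it remains sufficient as it grows. With probability at least $\exp(-\poly(K))$, the final guess loses at most $\zeta\le\mu/2$ in correlation. We perform $\exp(\poly(K))\log(1/\tau)$ independent runs and return the output of largest correlation.
\end{proof}

\section{Label-Oblivious Testable Learning of Halfspaces}\label{sec:upper}

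Section~\ref{sec:tester} presents the tester and shows that it certifies all localized distributions. Sections~\ref{sec:poly} and~\ref{sec:qptas} present the two learners. We prove both theorems with additive error $O(\eps)$, which suffices after rescaling $\eps$.

\subsection{From Global Moments to All Localizations}\label{sec:tester}

Let $P\le(d+1)^k$ be the number of multi-indices of degree at most $k$. Let $\mathcal B=[-r,r]^d$, where $r=O(\sqrt{k\log(2d/\eps)})$ is large enough that $\Pr_\normal[\x\notin\mathcal B]\le\eps\,9^{-k}(30P)^{-2}$.

\algobox{alg:test}{Label-Oblivious Tester}{
{\bf Input:} Access to $D_\x$; parameters $k$ and $\eps$.\quad{\bf Output:} Accept or reject.
\begin{enumerate}[itemsep=0pt]
\item Estimate $\Pr[\x\notin\mathcal B]$ to within $\eps/4$. Reject if the estimate exceeds $\eps/2$.
\item For all $|I|,|J|\le k$, estimate $\vec M_{IJ}=\E[\psi_I\psi_J\one_{\mathcal B}]$ to within $1/(30P)$. Reject if some estimate differs from $\one\{I=J\}$ by more than $1/(15P)$. Otherwise accept.
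\end{enumerate}}

\begin{lemma}\label{lem:tester}
Algorithm~\ref{alg:test} has SQ complexity $(dk)^{O(k)}\poly(1/\eps)$. Given valid estimates, it accepts the Gaussian. If it accepts $D_\x$ given valid estimates, then $\Pr_D[\x\notin\mathcal B]\le\eps$, and a sample of size at least $(dk)^{O(k)}\poly(1/\eps)$ from $D$ conditioned on $\mathcal B$ is $(2,k)$-tame with probability at least $0.99$.
\end{lemma}
\begin{proof}
On $\mathcal B$ we have $|\psi_I\psi_J|\le(1+r)^{2k}\le k^{O(k)}d/\eps$, using $t^k\le k^ke^t$ for $t\ge0$. This gives the complexity bound. For the Gaussian, Cauchy--Schwarz and hypercontractivity give $|\vec M_{IJ}-\one\{I=J\}|\le3^k\Pr[\x\notin\mathcal B]^{1/2}\le1/(30P)$, so the tester accepts.

If the tester accepts, then $\Pr[\x\notin\mathcal B]\le\eps\le1/10$ and $\vec M\preceq1.1\,\vec I$. The moment matrix of the conditional distribution is thus at most $1.3\,\vec I$. By Hoeffding's inequality, with probability $0.99$ all its entries are within $1/(2P)$ of their empirical values. The empirical matrix is then at most $2\vec I$. This is $(2,k)$-tameness, since the $\psi_J$ are an orthonormal basis.
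\end{proof}

Valid estimates can be obtained from samples with probability $0.99$. Both learners draw a sample $S$ of size $(dk)^{O(k)}\poly(1/\eps)$ from $D'$, the distribution $D$ conditioned on $\mathcal B$. They output an arbitrary halfspace if fewer than half of their draws land in $\mathcal B$, or if $S$ is not $(2,k)$-tame. When $\Pr_D[\x\notin\mathcal B]\le\eps$, a guarantee $\err_{D'}(h)\le\alpha\,\opt_{D'}+O(\eps)$ implies $\err_D(h)\le\alpha\,\opt_D+O(\eps)$. It therefore suffices to learn $D'$ from a $(2,k)$-tame sample.

\begin{lemma}[All Localizations Are Tame]\label{lem:local}
Let $S$ be $(2,k)$-tame, and let $w:S\to[0,1]$ satisfy $\E_S[w]\ge\eta$. Let $S_w$ be the distribution on $S$ proportional to $w$. For every $1\le m\le k$, the distribution $S_w$ is $(\Lambda^m,m)$-tame, where $\Lambda=2k(2/\eta)^{2/k}$.
\end{lemma}
\begin{proof}
Let $p$ have degree at most $m$, and put $q=\lfloor k/m\rfloor\ge k/(2m)$. Then $p^q$ has degree at most $k$, so
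\[
\E_{S_w}[p^2]\le\big(\E_{S_w}[p^{2q}]\big)^{1/q}\le\big((2/\eta)\,\E_\normal[p^{2q}]\big)^{1/q}\le(2/\eta)^{2m/k}(2k)^m\,\E_\normal[p^2].\qedhere
\]
\end{proof}

The weights $w$ may depend on the labels in any way.

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

The first learner deletes points until the hinge loss is small. While the loss is large, the dual of the hinge-loss program supplies a localized distribution. We choose the point to delete by its $\ell_1$ sensitivity~\cite{LS10} within the thin subspace of that distribution.

\algobox{alg:delete}{Localize-and-Delete}{
{\bf Input:} A $(2,k)$-tame sample $S$; a parameter $\eta\in(0,1]$.\quad{\bf Output:} A halfspace.
\begin{enumerate}[itemsep=0pt]
\item Set $S'=S$.
\item Minimize $\sum_{S'}\max\{0,1-y\,\vec u\cdot\xb\}$ over $\vec u\in\R^{d+1}$. If the minimum is at most $\eta|S|$, return $h_{\vec u}$.
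\item Find $w:S'\to[0,1]$ maximizing $\sum_{S'}w$ subject to $\sum_{S'}w\,y\,\xb=\vec 0$. Extend $w$ by zero, and let $Q=S_w$.
\item Run Algorithm~\ref{alg:thin} on $Q$ to obtain $V$. On the support of $Q$, compute
\[
\omega(\x)=\max\{\vec u\cdot\xb:\ \vec u\in V,\ \E_Q|\vec u\cdot\xb|\le1\}.
\]
\item Delete from $S'$ one point, drawn from $Q$ reweighted by $1+\omega$. Go to Step 2.
\end{enumerate}}

\begin{lemma}\label{lem:delete}
Algorithm~\ref{alg:delete} runs in time $\poly(|S|,d)$. With probability at least $0.99$, its output has error at most $O(k^8\eta^{-16/k})\,\opt_S+\eta$ on $S$.
\end{lemma}
\begin{proof}
There are at most $|S|$ deletions, and the optimization problems are linear programs. Let $h_{\vec v}$ be optimal on $S$, and let $B$ be its set of mistakes. After increasing the last coordinate of $\vec v$ slightly, we may assume that $\vec v\cdot\xb\ne0$ on $S$.

Consider a round that reaches Step 3. The programs in Steps 2 and 3 are dual, so $\E_S[w]>\eta$. By Lemma~\ref{lem:local}, $Q$ is $(K,2)$-tame with $K=O(k^2\eta^{-4/k})$. We claim that the deleted point lies in $B$ with probability $\Omega(K^{-4})$.

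First, $\E_Q[\omega]\le\dim V\le32K$. To see this, take an Auerbach basis $f_1,f_2,\dots$ of the space of functions $\vec u\cdot\xb$, $\vec u\in V$, in $L^1(Q)$. Each $f_i$ has norm one, and every function of norm at most one has coefficients in $[-1,1]$. Thus $\omega\le\sum_i|f_i|$.

Next, let $A=\E_Q|\vec v\cdot\xb|>0$. The constraint in Step 3 gives $\E_Q[y\,\vec v\cdot\xb]=0$, which means that
\[
\E_Q[|\vec v\cdot\xb|\one_B]=A/2 .
\]
Assume that~\eqref{eq:thin} holds, as it does with probability at least $1/2$. Write $\vec v=\vec a+\vec b$ with $\vec a\in V$ and $\vec b\perp V$. Then $\|\vec b\|_2\le4A/\nu$. Suppose that $Q(B)\le\nu^2/(256K)$. By Cauchy--Schwarz and tameness, $\E_Q[|\vec b\cdot\xb|\one_B]\le\sqrt{KQ(B)}\,\|\vec b\|_2\le A/4$. We also have $\E_Q|\vec a\cdot\xb|\le A+\sqrt K\|\vec b\|_2\le5\sqrt KA/\nu$. Therefore
\[
\E_Q[\omega\one_B]\ge\frac{\E_Q[|\vec a\cdot\xb|\one_B]}{\E_Q|\vec a\cdot\xb|}\ge\frac{A/4}{5\sqrt KA/\nu}=\frac{\nu}{20\sqrt K}.
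\]
Whether or not $Q(B)\le\nu^2/(256K)$, we conclude that $\E_Q[(1+\omega)\one_B]=\Omega(K^{-3})$. Dividing by $\E_Q[1+\omega]\le33K$ proves the claim.

At most $|B|$ deletions fall in $B$, so the expected number of deletions is $O(K^4|B|)$. The output errs on at most $\eta|S|$ of the remaining points, since each mistake has hinge loss at least one. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The tester is Algorithm~\ref{alg:test}. The learner runs Algorithm~\ref{alg:delete} for each $\eta\in\{\eps,2\eps,4\eps,\dots\}\cap(0,1]$ and returns the halfspace with the least error on $S$. One of these values lies between $(\opt+\eps)/2$ and $\opt+\eps$, and we apply Lemma~\ref{lem:delete} to it. Since $\E[\opt_S]\le\opt_{D'}$, we have $\opt_S\le100\,\opt_{D'}$ with probability $0.99$. By the VC inequality, with probability $0.99$ every halfspace has the same error on $S$ and on $D'$ up to $\eps$. Together with Lemma~\ref{lem:tester}, this gives the stated bound, and the failure probabilities sum to less than $1/10$.
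\end{proof}

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:qptas}}\label{sec:qptas}

The second learner localizes softly to the points that its hypothesis does not yet classify correctly and confidently. The weights and the potential function are those of Kalai and Kanade~\cite{KK09}.

\algobox{alg:boost}{Soft Localization}{
{\bf Input:} A $(2,k)$-tame sample $S$; parameters $\mu$ and $\eps$.\quad{\bf Output:} A hypothesis $g$.
\begin{enumerate}[itemsep=0pt]
\item Set $H\equiv0$.
\item Let $g=\sign(H)$ and $w(\x,y)=\min\{1,e^{-yH(\x)}\}$. If $\E_S[w]\le\eps$, return $g$.
\item Run the learner of Proposition~\ref{prop:weak} on $S_w$, with accuracy $\mu/2$ and $\tau=\eps^2/300$. Call its output $h$.
\item Choose $h'\in\{h,g,-g\}$ maximizing $\Gamma=\E_S[wyh']$. If $\Gamma\le\eps$, return $g$. Otherwise add $\eps h'$ to $H$ and go to Step 2.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:qptas}]
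We use Algorithms~\ref{alg:test} and~\ref{alg:boost}. Let $\phi(t)=1-t$ for $t\le0$ and $\phi(t)=e^{-t}$ for $t>0$. Then $\phi'$ is $1$-Lipschitz and $w=-\phi'(yH)$. Each update therefore decreases $\E_S[\phi(yH)]$ by at least $\eps\Gamma-\eps^2/2\ge\eps^2/2$. This potential starts at $1$ and is nonnegative, so there are at most $2/\eps^2$ updates.

Let $m$ be the degree in Proposition~\ref{prop:weak} for accuracy $\mu/2$, and take $C\ge m$. By Lemma~\ref{lem:local}, every distribution in Step 3 is $(K,m)$-tame with $K=(2k(2/\eps)^{2/k})^m$. This gives the running time when $C$ is large enough. With probability $0.99$, all calls in Step 3 succeed, and we assume that they do.

The weight $w$ equals $1$ on every mistake of $g$. So if the algorithm returns in Step 2, then $\err_S(g)\le\eps$. Suppose that it returns in Step 4, and let $f$ be an optimal halfspace on $S$. The same observation, together with $w\le1$, gives
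\[
\E_S[w]=2\,\err_S(g)+\E_S[wyg],\qquad \E_S[wy(f-g)]\ge2\big(\err_S(g)-\opt_S\big).
\]
The stopping rule gives $|\E_S[wyg]|\le\eps$. With the weak learner's guarantee, it also gives $\E_S[wyf]\le\eps+(\mu/2)\E_S[w]$. Hence
\[
2\big(\err_S(g)-\opt_S\big)\le2\eps+(\mu/2)\big(2\,\err_S(g)+\eps\big),
\]
and so $\err_S(g)\le(1+\mu)\opt_S+3\eps$.

Finally, $g$ is a circuit of $O(\eps^{-2})$ linear threshold gates, and such circuits have VC dimension $\poly(d/\eps)$~\cite{BH89}. With probability $0.99$ we thus have $\err_{D'}(g)\le(1+\mu)\opt_{D'}+O(\eps)$. Lemma~\ref{lem:tester} completes the proof.
\end{proof}

\section{Lower Bounds for Label-Oblivious Testers}\label{sec:lower}

In this section all halfspaces are homogeneous, and hypotheses may be randomized. Both parts of Theorem~\ref{thm:lower} follow from one reduction.

\begin{proposition}[Reduction from Distribution-Free Learning]\label{prop:reduction}
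There is an absolute constant $c>0$ for which the following holds. Let $k\ge2$ and $n2^k\le d^c$. Suppose that a label-oblivious tester-learner on $\R^d$ has error $\alpha\cdot\opt+\eps$, and that its tester has SQ complexity at most $d^{k/20}$. Then, for every distribution $Q$ on $\R^n\times\{\pm1\}$, one run of the learner yields with probability at least $3/4$ a hypothesis $h'$ with
\[
\err_Q(h')\le\alpha\cdot\opt_Q+\eps\,(2n+2k+4)^{k+1}.
\]
Each sample for the learner is produced from one sample of $Q$, in time $\poly(d)$ for fixed $k$. Each statistical query of the learner is answered by one query to $Q$ of the same accuracy.
\end{proposition}

Section~\ref{sec:hide} shows that SQ testers cannot detect hidden coordinates with matching moments. Section~\ref{sec:embed} proves the proposition, and Section~\ref{sec:final} applies it to hard instances.

\subsection{From Matching Moments to Indistinguishability}\label{sec:hide}

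Let $\vec u=(\vec u_1,\dots,\vec u_n)$ be a tuple of unit vectors in $\R^N$. To \emph{hide $\vec z\in\R^n$ along $\vec u$} means to draw $\x=(\x^{(1)},\dots,\x^{(n)})$, where $\x^{(i)}=z_i\vec u_i+(\vec I-\vec u_i\vec u_i^\top)\vec g_i$ and the $\vec g_i$ are independent standard Gaussians. The next lemma is a block version of the hidden-direction argument of~\cite{DKS17}. As in~\cite{DKRS23}, it does not require a density.

\begin{lemma}\label{lem:hide}
Let $k\ge2$ and $N\ge6$. Let $A$ be a distribution on $[-R,R]^n$ whose moments of degree at most $k$ are Gaussian, and let $P_{\vec u}$ be the result of hiding $\vec z\sim A$ along $\vec u$. For $\phi:\R^{nN}\to[-1,1]$, put $\Delta(\vec u)=\E_{P_{\vec u}}[\phi]-\E_\normal[\phi]$. If the $\vec u_i$ are independent and uniform, then
\[
\E_{\vec u}[\Delta(\vec u)^2]\le\chi:=\sqrt n\,(k/N)^{k/4}\big(1+O(e^{R^2/2}N^{-1/4})\big)^n .
\]
\end{lemma}
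\begin{proof}
We first show that $\E[\Delta^2]\le\chi\|\phi\|^2$ for every polynomial $\phi$, where norms and inner products are those of $L^2(\normal)$. Put $a_J=\E_A[\psi_J]$, which vanishes for $1\le|J|\le k$. Expanding the conditional expectation of $\phi$ given $\vec z$ in the Hermite basis gives $\Delta(\vec u)=\langle\phi,F_{\vec u}\rangle$, where
\[
F_{\vec u}(\x)=\sum_{k<|J|\le\deg\phi}a_J\prod_i\psi_{J_i}(\vec u_i\cdot\x^{(i)}).
\]

Fix $\vec u$, let $\vec u'$ be uniform, and put $c_i=|\vec u_i\cdot\vec u_i'|$ and $Y_i=\sum_{j\ge1}c_i^{j/2}$. By Cram\'er's inequality, $a_J^2\le B^{|\{i:J_i>0\}|}$ with $B=2e^{R^2/2}$. Hence
\[
|\langle F_{\vec u},F_{\vec u'}\rangle|\le\sum_{|J|>k}a_J^2\prod_ic_i^{J_i}\le\big(\max_ic_i\big)^{k/2}\prod_i(1+BY_i).
\]
The $c_i$ are independent, have density $O(\sqrt N)(1-t^2)^{(N-3)/2}$ on $[0,1]$, and satisfy $\E[c_i^k]\le(k/N)^{k/2}$. Since $Y_i^2\le16c_i/(1-c_i^2)^2$, integration gives $\E[Y_i^2]=O(N^{-1/2})$. By Cauchy--Schwarz, $\E_{\vec u'}|\langle F_{\vec u},F_{\vec u'}\rangle|\le\chi$. Using $2|\Delta(\vec u)\Delta(\vec u')|\le\Delta(\vec u)^2+\Delta(\vec u')^2$, we obtain
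\[
\big(\E[\Delta^2]\big)^2=\big\langle\phi,\E_{\vec u}[\Delta(\vec u)F_{\vec u}]\big\rangle^2\le\|\phi\|^2\,\E_{\vec u,\vec u'}\big[\Delta(\vec u)\Delta(\vec u')\langle F_{\vec u},F_{\vec u'}\rangle\big]\le\|\phi\|^2\,\chi\,\E[\Delta^2].
\]
This proves the bound for polynomials.

The measure $\normal+\E_{\vec u}P_{\vec u}$ has finite exponential moments, so polynomials are dense in its $L^2$ space. By Jensen's inequality, both $\E[\Delta^2]$ and $\|\phi\|^2$ are continuous on that space. The bound therefore extends to every bounded $\phi$.
\end{proof}

We apply the lemma in the usual way. Suppose that an oracle answers each query with its value under a fixed reference distribution whenever that answer is valid. If every query has $\E_{\vec u}[\Delta^2]\le\chi$, then Markov's inequality and a union bound show that an algorithm of complexity $T$ receives only reference answers, except with probability $T^3\chi$.

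\subsection{Embedding a Learning Problem: Proof of Proposition~\ref{prop:reduction}}\label{sec:embed}

\begin{fact}[Gauss--Hermite Quadrature, see~\cite{Sze75}]\label{fact:gh}
There is a distribution $G_s$ whose support is the set of $s$ zeros of $\psi_s$ and whose moments of degree at most $2s-1$ are Gaussian. Its atoms lie in $[-2\sqrt s,2\sqrt s]$ and are at least $1/\sqrt s$ apart. The distributions $G_s$ and $G_{s+1}$ have no common atom. If $s$ is odd, then $0$ is an atom of $G_s$ with mass at least $1/s$.
\end{fact}

\begin{lemma}[Embedding]\label{lem:embed}
There are $\rho\ge(2n+2k+4)^{-(k+1)}$ and a randomized map from $\vec q\in\R^n$ to $\vec z=(z_0,\dots,z_n)$ such that, for every $\vec q$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\vec z\|_\infty\le2\sqrt{k+3}$, and the moments of $\vec z$ of degree at most $k$ are Gaussian;
\item $z_0$ takes values in a fixed finite set, and $\Pr[z_0=0]=\rho$;
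\item if $z_0=0$, then $(z_1,\dots,z_n)$ is a positive multiple of $\vec q$ that is determined by $\vec q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s\in\{k+1,k+2\}$ be odd, and let $p$ be a prime with $\max\{n,s\}<p\le2\max\{n,s\}$. Let $t_l$ and $w_l$ be the atoms and masses of $G_s$. Let $\Lambda_l$ be the Lagrange polynomials of degree $s-1$ for these atoms. For $a\in\R$, define
\[
\pi_a=\frac{p}{p-1}\sum_l\big(w_l-\Lambda_l(a)/p\big)\,\delta_{t_l},
\]
where $\delta_t$ is the point mass at $t$. The coefficients sum to one. They are positive at $a=0$, because the atom at $0$ has mass greater than $1/p$. By continuity, there is $\sigma\in(0,1]$, depending only on $k$, such that $\pi_a$ is a distribution whenever $|a|\le\sigma$. Lagrange interpolation is exact in degree at most $k$. Hence the mixture $\frac1p\delta_a+\frac{p-1}p\pi_a$ has Gaussian moments up to degree $k$.

Rescale $\vec q$ by a positive factor so that $\|\vec q\|_\infty\le\sigma$. Draw a uniformly random polynomial $f$ of degree less than $k$ over $\mathbb F_p$. Given $f$, draw the coordinates of $\vec z$ independently as follows:
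\[
z_0\sim\begin{cases}G_s&\text{if }f\equiv0,\\G_{s+1}&\text{otherwise,}\end{cases}
\qquad
z_i\sim\begin{cases}\delta_{q_i}&\text{if }f(i)=0,\\\pi_{q_i}&\text{otherwise,}\end{cases}
\qquad1\le i\le n.
\]
The values $f(1),\dots,f(n)$ are uniform and $k$-wise independent. So any $k$ of $z_1,\dots,z_n$ are independent, and each has Gaussian moments up to degree $k$. Given $f$ and all the other coordinates, $z_0$ also has Gaussian moments up to degree $k$. This proves (a). The event $z_0=0$ requires $f\equiv0$, which gives (c). Its probability is $\rho=p^{-k}G_s(\{0\})\ge p^{-(k+1)}$, which gives (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $N=\lfloor d/(n+1)\rfloor$, and draw uniform unit vectors $\vec u_0,\dots,\vec u_n\in\R^N$. Define $D$ as follows. Draw $(\vec q,y)\sim Q$, map $\vec q$ to $\vec z$ by Lemma~\ref{lem:embed}, and hide $\vec z$ along $\vec u$. Fill any remaining coordinates with independent Gaussians. The label is $y$ if $z_0=0$, and $\sign(z_0)$ otherwise. This description simulates samples from $D$. Averaging a query over the randomness of the map simulates statistical queries.

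Let $\vec w\in\R^n$. For small enough $t>0$, the function $z_0+t\sum_{i\ge1}w_iz_i$ has the sign of $z_0$ when $z_0\ne0$, and the sign of $\vec w\cdot\vec q$ when $z_0=0$. It is linear in $\x$, because $z_i=\vec u_i\cdot\x^{(i)}$. The event $z_0=0$ is independent of $(\vec q,y)$. Hence $\opt_D\le\rho\,\opt_Q$.

We now apply Lemma~\ref{lem:hide} with $n+1$ blocks and $R=2\sqrt{k+3}$, after averaging each query over the filler coordinates. If $c$ is small enough, then $d$ is large, $N\ge d^{0.9}$, and
\[
\chi\le2\sqrt{n+1}\,(k/N)^{k/4}\le d^{-k/5}.
\]
So there is a valid oracle for $D_\x$ from which the tester receives only Gaussian answers, except with probability $d^{3k/20}\chi\le0.01$. By completeness, the tester accepts with probability at least $0.89$. By soundness, with probability at least $0.79$ the learner's output $h$ satisfies $\err_D(h)\le\alpha\rho\,\opt_Q+\eps$.

Define $h'(\vec q)=h(\x)$, where $\x$ is generated from $\vec q$ conditioned on $z_0=0$. Then $\err_Q(h')\le\err_D(h)/\rho$, which proves the proposition.
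\end{proof}

\subsection{Hard Instances: Proof of Theorem~\ref{thm:lower}}\label{sec:final}

We need a distribution-free SQ lower bound that covers ratios as large as a small power of the dimension. We obtain it by lifting a hidden-direction instance to monomial features, as in~\cite{DK22,NT22}.

\begin{lemma}\label{lem:inner}
Let $\ell\ge1$ and $b\ge2$ be integers, and let $s=\ell b^2$. There are $n\le\exp(O(\ell b\log b))$ and a family of distributions on $\R^n\times\{\pm1\}$, each with $\opt\le4^{-\ell}$, for which the following holds. No SQ algorithm of complexity $e^s$ achieves error at most $1/4$ with probability $1/2$ on every member of the family.
\end{lemma}
\begin{proof}
Let $N=C_0s$ for a large integer constant $C_0$. Draw a uniform label $y$. Draw $z\sim G_s$ if $y=1$ and $z\sim G_{s+1}$ otherwise, and hide $z$ along a unit vector $\vec u\in\R^N$ to obtain $\x$.

Markov's inequality for $z^{2\ell}$ gives $\Pr[|z|>\sqrt{8\ell}]\le4^{-\ell}$. By Fact~\ref{fact:gh}, the atoms of the two distributions are distinct, and at most $r=\Theta(\ell b)$ of them lie in $[-\sqrt{8\ell},\sqrt{8\ell}]$. By interpolation, a polynomial of degree at most $r$ in $z=\vec u\cdot\x$ equals $y$ at these atoms. Let $\vec q$ be the vector of all monomials in $\x$ of degree at most $r$. Then the distribution of $(\vec q,y)$ has $\opt\le4^{-\ell}$, and its dimension is $n=\binom{N+r}r\le\exp(O(\ell b\log b))$.

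Take as reference the distribution in which $\x$ is Gaussian and $y$ is uniform and independent of $\x$. Apply Lemma~\ref{lem:hide} to each label, with one block, $k=s$, and $R=2\sqrt{s+1}$. For large $C_0$, every query has $\E_{\vec u}[\Delta^2]\le C_0^{-s/4}\,O(e^{2s})\le e^{-10s}$. Treat the error of the output as one more query, whose reference value is $1/2$. For uniform $\vec u$, the error is then at least $1/2-e^{-s}>1/4$, except with probability $2e^{-7s}<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Put $k=\lfloor L^{1/3}/\log L\rfloor$, $\ell=\lceil\log_4(10\alpha)\rceil$, and $b=\lceil\sqrt{k\ln(d)/\ell}\,\rceil=\Theta(\sqrt{kL})$. In Lemma~\ref{lem:inner} we then have $e^s\ge d^k$ and
\[
k\log n=O\big(k^{3/2}L^{1/2}\log L\cdot\log\alpha\big)=O\big(\log d/\sqrt{\log L}\big).
\]
Since $L\le\log_2d$, the same bound holds for $k\log k$. For large $L$, it follows that $n2^k\le d^c$ and $(2n+2k+4)^{k+1}\le d/10$. Suppose that the tester and the learner both have complexity at most $d^{k/20}$. Proposition~\ref{prop:reduction} then gives an SQ algorithm of complexity at most $e^s$. On every member of the family, it achieves error at most $\alpha4^{-\ell}+1/10\le1/5$ with probability $3/4$. This contradicts Lemma~\ref{lem:inner}.

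(ii) Let the tester have complexity at most $(d/\eps)^C$ for an integer $C\ge1$, and put $k=40C$. Given a dimension $n$ and an accuracy $\eps'$, choose $d=\poly(n/\eps')$ such that $n2^k\le d^c$ and $(2n+2k+4)^{k+1}\le\eps'd$. With $\eps=1/d$, the tester has complexity at most $d^{k/20}$. Proposition~\ref{prop:reduction} gives error $\alpha\cdot\opt_Q+\eps'$ for every $Q$, in time $\poly(n/\eps')$. Appending a constant coordinate extends this to general halfspaces.
\end{proof}

\begin{thebibliography}{DKKLZ23}
\small
\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F.~Balcan, and P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J.~ACM}, 2017.
\bibitem[BH89]{BH89} E.~Baum and D.~Haussler. What size net gives valid generalization? \emph{Neural Computation}, 1989.
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J.~ACM}, 1989.
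\bibitem[Cube26]{Cube26} Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.
\bibitem[Dan16]{Dan16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.
\bibitem[DIKM26]{DIKM26} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
\bibitem[DIKZ25]{DIKZ25} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.
\bibitem[DK22]{DK22} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}, 2022.
\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.
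\bibitem[DKKLZ23]{DKKLZ23} I.~Diakonikolas, D.~Kane, V.~Kontonis, S.~Liu, and N.~Zarifis. Efficient testable learning of halfspaces with adversarial label noise. In \emph{NeurIPS}, 2023.
\bibitem[DKKTZ21]{DKKTZ21} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In \emph{COLT}, 2021.
\bibitem[DKLZ24]{DKLZ24} I.~Diakonikolas, D.~Kane, S.~Liu, and N.~Zarifis. Efficient testable learning of general halfspaces with adversarial label noise. In \emph{COLT}, 2024.
\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. In \emph{NeurIPS}, 2022.
\bibitem[DKRS23]{DKRS23} I.~Diakonikolas, D.~Kane, L.~Ren, and Y.~Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. In \emph{NeurIPS}, 2023.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
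\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~Kane, and A.~Stewart. Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.
\bibitem[DP26]{DP26} S.~Dughmi and A.~F.~Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.
\bibitem[DV04]{DV04} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J.~Comput.\ Syst.\ Sci.}, 2004.
\bibitem[GKK23]{GKK23} A.~Gollakota, A.~Klivans, and P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.
\bibitem[GKSV24]{GKSV23a} A.~Gollakota, A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. An efficient tester-learner for halfspaces. In \emph{ICLR}, 2024.
\bibitem[GKSV23]{GKSV23b} A.~Gollakota, A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Tester-learners for halfspaces: Universal algorithms. In \emph{NeurIPS}, 2023.
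\bibitem[GSSV24]{GSSV24} S.~Goel, A.~Shetty, K.~Stavropoulos, and A.~Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. In \emph{NeurIPS}, 2024.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 1998.
\bibitem[KK09]{KK09} A.~Kalai and V.~Kanade. Potential-based agnostic boosting. In \emph{NIPS}, 2009.
\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J.~Comput.}, 2008.
\bibitem[KL93]{KL93} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM J.~Comput.}, 1993.
\bibitem[LS10]{LS10} M.~Langberg and L.~Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.
\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
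\bibitem[RV23]{RV23} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. In \emph{STOC}, 2023.
\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In \emph{COLT}, 2023.
\end{thebibliography}

\end{document}
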